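\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hfill$\Box$\medskip}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\SB}{\mathit{SB}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\BO}{\mathit{BO}}
\newcommand{\RO}{\mathit{RO}}
\newcommand{\BEST}{\mathit{BEST}}
\newcommand{\LIST}{\mathit{LIST}}
\newcommand{\VOL}{\mathit{VOL}}
\newcommand{\EP}{\mathit{EP}}

\begin{document}
\title{From the Random Offerer to the Second Best:\\ A Tight Hierarchy for Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bilateral trade with independent values, the random-offerer mechanism obtains at least half of the second-best gains from trade. Babaioff, Dobzinski, and Kupfer asked what is guaranteed by running the better of the two offering mechanisms, and placed the answer between $\frac12$ and $\frac34$. We show that it is $\frac12$. In fact, no Bayesian incentive compatible mechanism that is ex-post individually rational and never runs a deficit guarantees more, even if it is tailored to the distributions.

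More generally, consider five increasingly powerful classes: the random offerer, the better offerer, a single offer from a list of permitted prices, mechanisms that let each player walk away after seeing the price, and ex-post individually rational mechanisms with no deficit. We determine exactly which fractions of the second best they can obtain together: every nondecreasing sequence in $[\frac12,1]$ is approached by finitely supported distributions. Thus any one step can account for the entire factor of $2$. For finitely supported distributions we also characterize the allocation rules that can be implemented with walk-away rights and no deficit. A deterministic monotone rule can be so implemented if and only if the budget condition of Myerson and Satterthwaite holds inside every interval of values.
\end{abstract}

\section{Introduction}

A seller values an item at $s$ and a buyer values it at $b$. The values are private and independent. Throughout, they have finite supports $S$ and $B$ and known probability mass functions $f$ and $g$. An \emph{allocation rule} gives the probability of trade $x(s,b)$, and its gains from trade (GFT) are $\sum_{s,b}f(s)g(b)x(s,b)(b-s)$. The first-best GFT, $\OPT$, is attained by trading whenever $b>s$. The second-best GFT, $\SB$, is the largest GFT of a mechanism that is Bayesian incentive compatible (BIC), is interim individually rational, and has no deficit in expectation \cite{MS83}.

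In the \emph{seller-offering} mechanism the seller names a take-it-or-leave-it price that maximizes her profit. In the \emph{buyer-offering} mechanism the buyer does so. Denote their GFT by $\SO$ and $\BO$. The \emph{random-offerer} mechanism tosses a fair coin between them and obtains $\RO=(\SO+\BO)/2$. Brustle et al.\ \cite{BCWZ17} proved that $\RO\ge\SB/2$.

This guarantee requires no knowledge of the distributions on the designer's part, and only one offer. One expects to do better with more. The designer could choose who makes the offer, restrict the prices, allow counteroffers, or collect sealed bids. Babaioff, Dobzinski, and Kupfer \cite{BDK21} ask how much the complexity of the second-best mechanism buys. In particular, they ask for the guarantee of the \emph{best-of} mechanism, whose GFT is $\BEST=\max\{\SO,\BO\}$, and show that it is at most $\frac34$ of the second best. We answer this question for the best-of mechanism and for the richer alternatives.

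\subsection*{Some Related Work}

Most recent work compares mechanisms with the first best. Deng et al.\ \cite{DMSW22} showed that $\RO$ is a constant fraction of $\OPT$. The fraction is below $0.495$ in the worst case \cite{BDK21}, and is now known to lie between $1/e$ \cite{BWZ26} and $0.437$ \cite{SC26}. Liu et al.\ \cite{LQRW26} proved that $\SB\ge\OPT/2$ and that this is tight.

Against the second best, the bound $\frac12$ is tight for the random offerer itself, by an equal-revenue example \cite{BDK21}. That example is our basic building block. Single offers from a restricted set of prices arise as the strategically simple mechanisms of B\"orgers and Li \cite{BL19}, and as the deterministic mechanisms in which one player has a dominant strategy \cite{DS26}. Bellam \cite{Bel26} gives instances on which all such mechanisms obtain about $\frac23$ of the first best, while a randomized mechanism obtains almost all of it. This implies an upper bound of $\frac23$ for the best-of mechanism against the second best, the lowest that we know of.

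Gresik \cite{Gre91} showed that, under conditions on the distributions, the second best can be made ex-post individually rational. The stronger requirement that a player may refuse the final terms was studied by Matthews and Postlewaite \cite{MP89}, who relate it to double auctions with pre-play communication, and by Forges \cite{For99} and Compte and Jehiel \cite{CJ09}. Ausubel and Deneckere \cite{AD93} give conditions under which sequential bargaining approaches the efficiency of static mechanisms. The work closest to our second theorem is that of Gerardi, H\"orner, and Maestri \cite{GHM14}. They characterize the implementable allocations when only the seller has private information and the buyer may walk away.

\subsection*{Our Results}

We consider three classes between the best-of mechanism and the second best.

An \emph{ex-post mechanism} is BIC, is ex-post individually rational, and never runs a deficit. It consists of a rule $x$ and, whenever $x(s,b)>0$, prices
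\[
s\le p^S(s,b)\le p^B(s,b)\le b .
\]
If trade occurs, the buyer pays $p^B$ and the seller receives $p^S$. Otherwise no money moves. We write
\[
U_B(b)=\sum_s f(s)x(s,b)\big(b-p^B(s,b)\big),\qquad
U_S(s)=\sum_b g(b)x(s,b)\big(p^S(s,b)-s\big).
\]

An ex-post mechanism is \emph{voluntary} if truth-telling remains optimal when each player may walk away after seeing his or her price. That is, for all $b,b'\in B$ and $s,s'\in S$,
\begin{equation}\label{eq:vol}
\begin{aligned}
U_B(b)&\ge\sum_{t\in S} f(t)x(t,b')\big(b-p^B(t,b')\big)_+,\\
U_S(s)&\ge\sum_{t\in B} g(t)x(s',t)\big(p^S(s',t)-s\big)_+ .
\end{aligned}
\end{equation}
Random prices add nothing to either class. Replacing them by their expectations, conditional on the reports and on trade, preserves all the constraints by Jensen's inequality. Every equilibrium of a $k$-double auction \cite{CS83} gives a voluntary mechanism. So does every equilibrium of an exchange of offers and counteroffers in which either player may quit at any time and money moves only with the item.\footnote{A buyer with value $b$ can imitate $b'$ while capping his bid at $b$, or quitting when $b'$ would offer or accept a price above $b$. This earns at least the right-hand side of (\ref{eq:vol}). The case $b'=b$ gives ex-post individual rationality. The seller is symmetric.}

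In a \emph{list mechanism}, the designer chooses the offerer and a finite list of prices. The offerer makes a utility-maximizing take-it-or-leave-it offer from the list, or makes no offer.

Let $\LIST$, $\VOL$, and $\EP$ be the suprema of the GFT over list, voluntary, and ex-post mechanisms, for the given distributions. By the definitions and \cite{BCWZ17},
\begin{equation}\label{eq:chain}
\tfrac12\SB\le\RO\le\BEST\le\LIST\le\VOL\le\EP\le\SB .
\end{equation}
Our main result is that these are the only relations among the six quantities.

\begin{theorem}\label{thm:main}
Let $\frac12\le v_1\le\dots\le v_5\le1$ and $\varepsilon>0$. There are independent, finitely supported distributions with $\SB=\OPT>0$ for which
\[
\frac1{\SB}\,(\RO,\ \BEST,\ \LIST,\ \VOL,\ \EP)
\]
is within $\varepsilon$ of $(v_1,\dots,v_5)$ in every coordinate, however the offerers break ties.
\end{theorem}

\begin{corollary}\label{cor:opt}
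The best-of mechanism guarantees exactly $\frac12$ of the second-best GFT. So does the best ex-post mechanism for the given distributions. Hence the random offerer has the optimal worst-case ratio to the second best among all ex-post mechanisms.
\end{corollary}

The other extreme cases of the theorem show where efficiency can be lost. One counteroffer can double the GFT of every list mechanism. The right to walk away can halve the GFT of an efficient mechanism, although no truthful player would ever use it.

Our second result says exactly when this right is harmless. For a rule $y$, write
\[
y_b=\sum_s f(s)y(s,b),\qquad y_s=\sum_b g(b)y(s,b)
\]
for the interim probabilities of trade of buyer $b$ and of seller $s$. Fix a rule $x$ that is \emph{interim monotone}: $X(b):=x_b$ is nondecreasing and $Y(s):=x_s$ is nonincreasing. This is necessary for BIC. For $q\ge0$ let
\[
\tau(q)=\min\{b\in B: X(b)>q\},\qquad \gamma(q)=\max\{s\in S:Y(s)>q\},
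\]
with $\tau(q)=\max B$ and $\gamma(q)=\min S$ if the respective set is empty. The standard interim payments for trading with probability $q$ are $P(q)=\int_0^q\tau$ for the buyer and $Q(q)=\int_0^q\gamma$ for the seller. Note that $P$ is convex and $Q$ is concave. The budget surplus of a rule $y$ \emph{under the payment schedules of $x$} is
\[
\sigma(y)=\sum_b g(b)P(y_b)-\sum_s f(s)Q(y_s).
\]
The finite form of the theorem of Myerson and Satterthwaite \cite{MS83} states that $x$ can be implemented with BIC, interim individual rationality, and no expected deficit if and only if $\sigma(x)\ge0$.

A set $T\subseteq\{(s,b)\in S\times B:s\le b\}$ is \emph{monotone} if it is closed under decreasing $s$ and increasing $b$. Its thresholds are $t_B(s)=\min\{b:(s,b)\in T\}$ and $t_S(b)=\max\{s:(s,b)\in T\}$. For $A\subseteq T$ put
\[
\Delta(A)=\sum_{(s,b)\in A}f(s)g(b)\big(t_B(s)-t_S(b)\big).
\]
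For the rule $x=\mathbf 1_T$, the Myerson--Satterthwaite condition reads $\Delta(T)\ge0$.

\begin{theorem}\label{thm:char}
Let the distributions be independent and finitely supported.
\begin{enumerate}
\item[(a)] A rule $x$ is the allocation rule of a voluntary mechanism if and only if it is interim monotone and $\sigma(x)\ge\sigma(y)$ for every rule $y$ with $0\le y\le x$.
\item[(b)] For a monotone set $T$, the rule $\mathbf 1_T$ is the allocation rule of a voluntary mechanism if and only if $\Delta(T\cap(J\times J))\ge0$ for every interval $J$.
\end{enumerate}
\end{theorem}

Our definitions allow a mechanism to keep a surplus. When the budget condition is tight, $\sigma(x)=0$, the mechanism that we construct for Theorem \ref{thm:char} has $p^S=p^B$.

\subsection*{Future Directions}

Theorem \ref{thm:main} suggests $\VOL$ as the benchmark for simple mechanisms. List mechanisms guarantee only half of it. Can a single offer do better if the list may contain lotteries over prices? Can a bounded number of counteroffers? Our examples do not settle either question.

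We impose no regularity on the distributions. It would be interesting to find the worst-case values of $\VOL/\SB$ and $\EP/\SB$ for regular distributions.

\section{The Hard Distributions (Proof of Theorem \ref{thm:main})}

Multiplying $f$ or $g$ by a positive constant, or adding a constant to all values, changes none of our ratios. We therefore allow arbitrary positive masses and negative values, and call the result an \emph{instance}. We name each type by its value. We often use the following consequence of BIC, and its analogue for the seller:
\begin{equation}\label{eq:ic}
U_B(b')\ge U_B(b)+X(b)(b'-b)\qquad\text{for all }b,b'\in B.
\end{equation}

Write $V_1,\dots,V_6$ for $\RO,\BEST,\LIST,\VOL,\EP,\SB$. We first construct the extreme cases and then combine them.

\begin{proposition}\label{prop:extreme}
There are instances $I_0,\dots,I_5$, depending on an integer $N$, such that $V_i(I_j)=\OPT(I_j)$ for $i>j$, and $V_i(I_j)/\OPT(I_j)\to\frac12$ as $N\to\infty$ for $i\le j$.
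\end{proposition}

By (\ref{eq:chain}), it suffices to show that $V_{j+1}(I_j)=\OPT(I_j)$ and, for $j\ge1$, that $V_j(I_j)\le(\frac12+o(1))\OPT(I_j)$.

\subsection{Two Equal Revenue Blocks}

Let $N\ge10$, $n=4^N$, and $r>0$. For $i=0,\dots,n$ define
\[
\ell_i=\frac{2^{i-n}}N,\qquad m_i=\frac r{\ell_i}\quad(i<n),\qquad m_n=\frac{3r}{\ell_n}.
\]
The \emph{core} with parameter $r$ consists of:
\begin{itemize}
\item a seller $0$ and a buyer $1$, each of mass $1$;
\item \emph{low buyers} $\ell_i$ and \emph{high sellers} $1-\ell_i$, each of mass $m_i$.
\end{itemize}
Let $m=\sum_i m_i$ and $\Gamma=\sum_i m_i\ell_i=(n+3)r$. The trades of seller $0$ with the low buyers form the \emph{low block}. The trades of buyer $1$ with the high sellers form the \emph{high block}. Each block is worth $\Gamma$, and the only other profitable trade, $(0,1)$, is worth $1$.

Summing a geometric series, the revenue from the low buyers at price $\ell_i$ is
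\begin{equation}\label{eq:rev}
\ell_i\sum_{k\ge i}m_k=r\,(2+2^{i-n})\in(2r,3r].
\end{equation}
It is strictly increasing in $i$, and it is a vanishing fraction of $\Gamma$. The usual payment bound extends this to all mechanisms.

\begin{lemma}\label{lem:rev}
Suppose that $0\le X_0\le\dots\le X_n$, $u_0\ge0$, and $u_{i+1}\ge u_i+X_i(\ell_{i+1}-\ell_i)$ for $i<n$. Then $\sum_i m_i(\ell_iX_i-u_i)\le3rX_n$.
\end{lemma}
\begin{proof}
Put $X_{-1}=0$. By induction, $\ell_iX_i-u_i\le\sum_{k\le i}\ell_k(X_k-X_{k-1})$. Multiply by $m_i$, sum over $i$, and apply (\ref{eq:rev}).
\end{proof}

The idea of the construction is as follows. If the high block trades, seller $0$ can earn about $1$ by posing as a high seller. If the low block trades, buyer $1$ can earn about $1$ by posing as a low buyer. For small $r$ these two types have only about $1$ to share. Serving both blocks therefore requires a subsidy of about $1$, which is negligible compared with $\Gamma$. (That the budget constraint can cost half of the first best is known \cite{LQRW26}.) We add a small market that can pay the subsidy. Its location determines which mechanisms can deliver the money. The instances are:
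\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|p{0.8\textwidth}}
$I_0$ & Seller $0$ and buyer $1$ only.\\
$I_1$ & Seller $0$ and the low buyers only, with $r=1$.\\
$I_2$ & The core with $r=1$.\\
$I_3$ & The core with $r=\frac1N$, a seller $\frac13$ of mass $4$, and a buyer $\frac23$ of mass $4$.\\
$I_4$ & The core with $r=\frac1N$, a seller $-D$ of mass $\frac1N$, and a buyer $0$ of mass $\frac{3N}D$, where $D=N\ell_N$.\\
$I_5$ & As $I_4$, but with $D=\ell_0$.
\end{tabular}
\end{center}
All values lie in $[-1,1]$. In each instance, every type has a partner with whom trade is strictly profitable.

In $I_2,\dots,I_5$ the trades outside the two blocks are worth $o(\Gamma)$, so $\OPT=(2+o(1))\Gamma$. This is clear for $I_2$ and $I_3$, where they are worth $O(1)$. In $I_4$ and $I_5$ we have $Dm\le N2^N\ell_0m\le3\cd 2^N$ by (\ref{eq:rev}). The trades of seller $-D$ are therefore worth
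\[
\tfrac1N\,(3N+Dm+\Gamma+D+1)=O(2^N)+\Gamma/N=o(\Gamma),
\]
since $\Gamma\ge4^N/N$.

\subsection{Offers and Counteroffers}

In $I_0$ both offering mechanisms are efficient. The instance $I_1$ is the equal-revenue example of \cite{BDK21}. There, buyers offer $0$ and the seller offers $\ell_n$, so $\BO=\Gamma=\OPT$ and $\SO=3$. This proves Proposition \ref{prop:extreme} for $j=0,1$.

\begin{lemma}\label{lem:I2}
In $I_2$, $\SO=\BO=\Gamma+4$ and $\LIST=\OPT$.
\end{lemma}
\begin{proof}
Every high seller offers $1$. Seller $0$ earns $1$ at price $1$, and $2+2^{i-n}+\ell_i$ at price $\ell_i$. Her unique optimal offer is $\ell_n$, which yields GFT $3+1$. Thus $\SO=\Gamma+4$, and $\BO$ is the same by symmetry. From the list $\{\ell_0,1\}$, seller $0$ strictly prefers $\ell_0$ and the high sellers strictly prefer $1$. All profitable trades then occur.
\end{proof}

Lemma \ref{lem:I2} already answers the question about the best-of mechanism.

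\begin{lemma}\label{lem:I3}
In $I_3$, $\LIST\le\Gamma+O(1)$ and $\VOL=\OPT$.
\end{lemma}
\begin{proof}
By symmetry, assume that the seller offers. If some high seller trades, the list contains a price in $[1-\frac1N,1]$, at which seller $0$ earns at least $1-\frac1N$. At any price up to $\frac1N$ she earns at most $3r+\frac5N=\frac8N$, which is strictly less. Then she trades with no low buyer. So one of the two blocks is lost entirely.

Now consider the following protocol. The seller either makes a final offer of $1$ or invites a counteroffer. If invited, the buyer makes a final offer of $0$ or $\frac12$. The high sellers offer $1$, and sellers $0$ and $\frac13$ invite. The low buyers offer $0$, and buyers $\frac23$ and $1$ offer $\frac12$. Trade occurs exactly when $b>s$.

A buyer $b$ who may walk away earns $b$ by reporting a low value, and $5(b-\frac12)_+$ by reporting $\frac23$ or $1$. The first is better for the low buyers, and the second is better for $b\in\{\frac23,1\}$. Symmetrically, a seller $s$ compares $1-s$ with $5(\frac12-s)_+$. Hence (\ref{eq:vol}) holds.
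\end{proof}

\subsection{Voluntary and Ex-Post Mechanisms}

\begin{lemma}\label{lem:upper}
Both $\VOL(I_4)$ and $\EP(I_5)$ are at most $(1+o(1))\Gamma$.
\end{lemma}
\begin{proof}
Fix a voluntary mechanism for $I_4$ or an ex-post mechanism for $I_5$. Only seller $-D$ can trade at a negative price. Let
\[
d(b)=\tfrac1N\,x(-D,b)\big(-p^B(-D,b)\big)_+
\]
be the amount that buyer $b$ collects through negative prices. We claim that
\begin{equation}\label{eq:disc}
d(b)\le U_B(0)+\ell_0\qquad\text{for every }b .
\end{equation}
In a voluntary mechanism, buyer $0$ can report $b$ and refuse all positive prices, so $d(b)\le U_B(0)$. In $I_5$, all prices are at least $-\ell_0$, so $d(b)\le\ell_0$. The rest of the proof is common to the two cases.

Let $a=\max_i x(0,\ell_i)$ and $c=\max_i x(1-\ell_i,1)$. The GFT is at most $(a+c)\Gamma+o(\Gamma)$, so it suffices to show that $a+c\le1+O(1/N)$.

By (\ref{eq:ic}), $U_B(\ell_i)\ge U_B(0)$ and $U_B(1)\ge U_B(\ell_i)+x(0,\ell_i)(1-\ell_i)$ for every $i$. Seller $0$ can report $1-\ell_i$, and is then paid at least $1-\ell_i$ whenever she trades. Hence
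\begin{equation}\label{eq:lower}
U_B(1)+U_S(0)\ge U_B(0)+(a+c)\left(1-\tfrac1N\right).
\end{equation}

We next bound $U_S(0)$ from above. A low buyer trades only with sellers $0$ and $-D$, so $X(\ell_i)\le2$. By the definition of $U_B$ and by (\ref{eq:disc}),
\begin{align*}
x(0,\ell_i)\,p^B(0,\ell_i)&\le\ell_iX(\ell_i)-U_B(\ell_i)+d(\ell_i)\\
&\le\ell_iX(\ell_i)-\big(U_B(\ell_i)-U_B(0)\big)+\ell_0 .
\end{align*}
Apply Lemma \ref{lem:rev} with $X_i=X(\ell_i)$ and $u_i=U_B(\ell_i)-U_B(0)$. It shows that seller $0$ receives at most $6r+\ell_0m\le9r$ from the low buyers. She receives nothing from buyer $0$. Therefore
\[
U_S(0)\le 9r+x(0,1)\,p^S(0,1).
\]

Finally, we bound $U_B(1)$. A high seller trades only with buyer $1$. Apply Lemma \ref{lem:rev} with $X_i=x(1-\ell_i,1)$ and $u_i=U_S(1-\ell_i)$. Here $\ell_iX_i-u_i=X_i\big(1-p^S(1-\ell_i,1)\big)$. Since $p^B\ge p^S$, buyer $1$ gains at most $3r$ from the high sellers. From seller $-D$ he gains at most $\frac1N+d(1)$. By (\ref{eq:disc}),
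\[
U_B(1)\le3r+x(0,1)\big(1-p^B(0,1)\big)+\tfrac1N+U_B(0)+\ell_0 .
\]

Add the two upper bounds, using $p^S(0,1)\le p^B(0,1)$ and $\ell_0\le r=\frac1N$. Comparing with (\ref{eq:lower}) gives $(a+c)(1-\frac1N)\le1+\frac{14}N$.
\end{proof}

\begin{lemma}\label{lem:I4}
In $I_4$, $\EP=\OPT$.
\end{lemma}
\begin{proof}
Trade exactly when $b>s$, at a single price $p=p^S=p^B$. High sellers trade at price $1$. For $0\le i<N$ set
\[
p(0,\ell_i)=\ell_i,\qquad p(-D,\ell_i)=-N\ell_i .
\]
All other trades have price $0$. Since $D=N\ell_N$, each price lies between the two values. The expected payment of every low buyer is $0$, yet seller $0$ collects $\sum_{i<N}m_i\ell_i=1$. In effect, the $N$ lowest of these buyers carry the subsidy from seller $-D$ to seller $0$.

The utility of each possible report is:
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c||c|c}
report & utility of buyer $b$ & report & utility of seller $s$\\ \hline
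$0$ & $b/N$ & $-D$ & $-N-s\,(m+1+3N/D)$\\
low & $b\,(1+1/N)$ & $0$ & $1-s\,(m+1)$\\
$1$ & $b\,(1+1/N)-m(1-b)$ & high & $1-s$
\end{tabular}
\end{center}
Truth-telling is optimal for every buyer and every high seller. In the order of the table, the utilities of seller $0$ are $-N$, $1$, and $1$. Those of seller $-D$ are $2N+D(m+1)$, $1+D(m+1)$, and $1+D$. So the mechanism is BIC.
\end{proof}

\begin{lemma}\label{lem:I5}
In $I_5$, the set $T=\{(s,b):b>s\}$ satisfies $\Delta(T)>0$. In particular, $\SB=\OPT$.
\end{lemma}
\begin{proof}
The pair $(-D,0)$ contributes $\frac1N\cdot\frac{3N}D\cdot D=3$. The pairs $(0,1)$ and $(-D,1)$ contribute at least $-1$ and $-\frac1N$. Every other pair in $T$ has $t_B(s)\ge t_S(b)$.
\end{proof}

This completes the proof of Proposition \ref{prop:extreme}, and with it the proof of Corollary \ref{cor:opt}.

\subsection{Combining the Instances}

We cannot simply draw one of the six instances at random, as this would correlate the values. Instead we place them side by side, with masses that make trades between different instances negligible.

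We may assume that $\frac12<v_1<\dots<v_5<1$. Put $v_0=\frac12$, $v_6=1$, and $\lambda_j=2(v_{j+1}-v_j)$ for $j=0,\dots,5$. Then $\lambda_j>0$, $\sum_j\lambda_j=1$, and
\begin{equation}\label{eq:v}
v_i=\sum_{j<i}\lambda_j+\frac12\sum_{j\ge i}\lambda_j .
\end{equation}
Scale the seller masses of $I_j$ so that $\OPT(I_j)=\lambda_j$, and translate its values by $3j+1$, into $[3j,3j+2]$. We continue to refer to the types and prices of $I_j$ by their values before the translation.

For $\eta>0$, let $I_\eta$ be the union of the six instances, where in $I_j$ the seller masses are multiplied by $\eta^{-j}$ and the buyer masses by $\eta^j$. We let $\eta\to0$ first and $N\to\infty$ second, and write $\approx$ for equality in this iterated limit. The constants in $O(\eta)$ may depend on $N$ and $\lambda$.

A pair of types inside $I_j$ keeps its weight $f(s)g(b)$. A seller in $I_i$ and a buyer in $I_j$ have weight $O(\eta)$ if $i<j$, and have $b<s$ if $i>j$. Thus $\OPT(I_\eta)\approx1$, and only trades inside a single instance matter for the GFT.

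Incentives separate in the same way. Divide the utilities of a seller in $I_j$ by $\eta^j$. She then faces the buyers of $I_j$ with their original masses, higher buyers of total mass $O(\eta)$, and lower buyers with whom she cannot gain. The situation of a buyer is symmetric.

\paragraph{The second best.}
Let $T=\{b>s\}$. Every type has a profitable partner in its own instance, so its threshold in $I_\eta$ is the same as in that instance. Hence $\Delta(T)$ in $I_\eta$ is the sum of its values in the six instances, up to $O(\eta)$. For $j\le4$ we implemented $T$ in $I_j$, so these terms are nonnegative. The last term is positive by Lemma \ref{lem:I5}. Therefore $\SB(I_\eta)=\OPT(I_\eta)$ for small $\eta$.

\paragraph{Voluntary and ex-post mechanisms.}
Take voluntary mechanisms for $I_\eta$ along a sequence $\eta\to0$, and restrict them to the pairs inside $I_j$. The restrictions have bounded prices and satisfy (\ref{eq:vol}) for $I_j$ up to $O(\eta)$. Every limit point is therefore a voluntary mechanism for $I_j$. So the GFT inside $I_j$ is at most $\VOL(I_j)$ in the limit.

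Conversely, take a voluntary mechanism for each $I_j$. With a small fixed probability, replace it by a uniformly random posted price in $[3j,3j+2]$. The mixture is voluntary and gives every type strictly positive utility. In $I_\eta$, run this mechanism if both reports lie in $I_j$, and do not trade if they lie in different instances. Misreports inside a player's own instance are unprofitable as before. A misreport outside it yields normalized utility at most $O(\eta)$, which is less than the truthful utility for small $\eta$.

Hence $\VOL(I_\eta)\to\sum_j\VOL(I_j)$. The same argument applies to $\EP$. By Proposition \ref{prop:extreme} and (\ref{eq:v}), $\VOL(I_\eta)\approx v_4$ and $\EP(I_\eta)\approx v_5$.

\paragraph{List mechanisms.}
For $j\in\{3,4,5\}$, every list mechanism for $I_\eta$ obtains at most $\lambda_j/2$ inside $I_j$ in the iterated limit. For $j=4,5$ this holds because list mechanisms are voluntary. For $j=3$, the strict comparison $\frac8N<1-\frac1N$ in Lemma \ref{lem:I3} survives an error of $O(\eta)$, so one block is still lost.

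Conversely, let the seller offer from the list that contains the price $\ell_0$ of $I_1$ and of $I_2$, and the price $1$ of each $I_j$ with $j\ne1$. Every seller has a unique best price in her own instance, and it gives her positive profit. For small $\eta$ she chooses it. This realizes all the gains in $I_0$, $I_1$, and $I_2$, and the high blocks of $I_3$, $I_4$, and $I_5$. Thus $\LIST(I_\eta)\approx v_3$.

\paragraph{The offering mechanisms.}
For small $\eta$, every optimal offer in $I_\eta$ is also optimal in the offerer's own instance. This is because the offerer can earn a positive profit there, and only finitely many prices are candidates. In $I_0$, $I_1$, and $I_2$ the optimal offers are unique, and we computed their GFT above. In $I_3$, $I_4$, and $I_5$, seller-offering realizes the high block and buyer-offering realizes the low block. This matches the upper bound for list mechanisms. With $\Lambda=\lambda_2+\dots+\lambda_5$ we get, for any tie-breaking,
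\[
\SO(I_\eta)\approx\lambda_0+\Lambda/2,\qquad \BO(I_\eta)\approx\lambda_0+\lambda_1+\Lambda/2 .
\]
By (\ref{eq:v}), $\RO(I_\eta)\approx v_1$ and $\BEST(I_\eta)\approx v_2$.

All values in $I_\eta$ are nonnegative. Choosing $N$ large, then $\eta$ small, and normalizing the masses proves Theorem \ref{thm:main}.

\section{Voluntary Implementation (Proof of Theorem \ref{thm:char})}

In $I_3$ the extra market lies inside the interval $[0,1]$ in which the deficit arises. In $I_4$ its seller lies outside that interval. We now show that this distinction is the general one. Part (a) is in the spirit of Frank's separation theorem for submodular and supermodular functions \cite{Fra82}, and we give a direct proof.

\subsection{Arbitrary Allocation Rules}

\begin{lemma}\label{lem:nec}
If $x$ is the rule of a voluntary mechanism and $0\le y\le x$, then $\sigma(y)\le\sigma(x)$.
\end{lemma}
\begin{proof}
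We first show that for every buyer $b$,
\begin{equation}\label{eq:top}
\sum_s f(s)\big(x(s,b)-y(s,b)\big)p^B(s,b)\le P(X(b))-P(y_b).
\end{equation}
If $y_b=X(b)$, both sides vanish. Otherwise let $t=\tau(y_b)$, so that $t\le b$. By (\ref{eq:vol}) for buyer $t$ reporting $b$,
\[
U_B(t)\ge\sum_s f(s)y(s,b)\big(t-p^B(s,b)\big)=t\,y_b-\sum_s f(s)y(s,b)p^B(s,b).
\]
Summing (\ref{eq:ic}) over consecutive types from $t$ to $b$ gives
\begin{align*}
U_B(b)-U_B(t)&\ge\int_0^{X(b)}\big(b-\max\{t,\tau(q)\}\big)\,dq\\
&=b\,X(b)-t\,y_b-\big(P(X(b))-P(y_b)\big).
\end{align*}
Adding the two inequalities and expanding $U_B(b)$ yields (\ref{eq:top}). Symmetrically, for every seller $s$,
\[
\sum_b g(b)\big(x(s,b)-y(s,b)\big)p^S(s,b)\ge Q(Y(s))-Q(y_s).
\]
Sum these inequalities with weights $g(b)$ and $f(s)$, respectively. Since $p^S\le p^B$, we obtain $\sigma(x)-\sigma(y)\ge0$.
\end{proof}

\begin{lemma}\label{lem:suff}
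If $x$ is interim monotone and $\sigma(y)\le\sigma(x)$ whenever $0\le y\le x$, then $x$ is the rule of a voluntary mechanism.
\end{lemma}
\begin{proof}
Define the target utilities
\begin{align*}
u_B(b)&=bX(b)-P(X(b))=\int_0^\infty(b-\tau(q))_+\,dq,\\
u_S(s)&=Q(Y(s))-sY(s)=\int_0^\infty(\gamma(q)-s)_+\,dq .
\end{align*}
Let $E=\{(s,b):x(s,b)>0\}$, which we may assume is nonempty. Let $K$ be the set of price arrays $(p^B,p^S)$ on $E$ that give $U_B=u_B$ and $U_S=u_S$ and satisfy (\ref{eq:vol}). We do not yet require $p^S\le p^B$.

The set $K$ is closed and convex. Taking $b'=b$ and $s'=s$ in (\ref{eq:vol}) shows that $p^B(s,b)\le b$ and $p^S(s,b)\ge s$ on $K$. As the interim payments are fixed, $K$ is also bounded. It remains to find a point of $K$ with $p^S\le p^B$. By the minimax theorem, it suffices to find, for every $w:E\to[0,\infty)$, a point of $K$ with
\begin{equation}\label{eq:w}
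\sum_{(s,b)\in E}w(s,b)f(s)g(b)x(s,b)\big(p^B(s,b)-p^S(s,b)\big)\ge0 .
\end{equation}

Fix $w$. For each buyer $b$, cut $[0,X(b)]$ into consecutive intervals of lengths $f(s)x(s,b)$, in increasing order of $w(s,b)$. Let $p^B(s,b)$ be the average of $\tau$ on the interval of $s$. Then buyer $b$ pays $P(X(b))$ in total. Moreover, by Jensen's inequality, for every $t\in B$,
\[
\sum_s f(s)x(s,b)\big(t-p^B(s,b)\big)_+\le\int_0^{X(b)}(t-\tau(q))_+\,dq\le u_B(t).
\]
Define $p^S$ in the same way: cut $[0,Y(s)]$ into intervals of lengths $g(b)x(s,b)$, in increasing order of $w(s,b)$, and average $\gamma$. The resulting point lies in $K$.

For $z\ge0$ let $y^z=x\cdot\mathbf 1[w\le z]$. For each buyer $b$, the pairs with $w>z$ occupy exactly the interval $[y^z_b,X(b)]$. For each seller $s$ they occupy $[y^z_s,Y(s)]$. Hence
\[
\sum_{(s,b)\in E:\ w(s,b)>z}f(s)g(b)x(s,b)\big(p^B(s,b)-p^S(s,b)\big)=\sigma(x)-\sigma(y^z)\ge0 .
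\]
Integrating over $z$ gives (\ref{eq:w}).
\end{proof}

The two lemmas prove part (a). The expected surplus of the mechanism in Lemma \ref{lem:suff} is $\sigma(x)$. So if $\sigma(x)=0$, then $p^S=p^B$ on $E$.

\subsection{Deterministic Monotone Rules}

Let $x=\mathbf 1_T$ for a monotone set $T$. This rule is interim monotone. Discard the types that never trade, as they affect neither $\sigma$ nor $\Delta$. Let $F$ be the total mass of the remaining sellers. Cut $[0,F)$ into consecutive intervals $L_s$ of lengths $f(s)$, in increasing order of $s$. Then $\tau=t_B(s)$ on $L_s$. Likewise, $\gamma$ runs through the thresholds $t_S(b)$ in decreasing order of $b$. It follows that for every monotone $T'\subseteq T$,
\begin{equation}\label{eq:sd}
\sigma(\mathbf 1_{T'})=\Delta(T'),
\end{equation}
where $\Delta$ uses the thresholds of $T$.

For an interval $J$, the set $T'=T\setminus(J\times J)$ is monotone. If $x$ is the rule of a voluntary mechanism, then part (a) and (\ref{eq:sd}) give
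\[
\Delta(T\cap(J\times J))=\sigma(x)-\sigma(\mathbf 1_{T'})\ge0 .
\]
The converse follows from part (a) and the next lemma.

\begin{lemma}
If $\Delta(T\cap(J\times J))\ge0$ for every interval $J$, then $\sigma(y)\le\Delta(T)$ whenever $0\le y\le\mathbf 1_T$.
\end{lemma}
\begin{proof}
We first move the trades of each buyer to the lowest sellers. For $q\in[0,F)$ let
\[
h(q)=\sum_{b:\ y_b>q}g(b).
\]
The function $h$ is nonincreasing, satisfies $h\le Y(s)$ on $L_s$, and has $\int_0^F\tau h=\sum_b g(b)P(y_b)$.

Let $\rho(q)=y_s$ for $q\in L_s$. For every set $A\subseteq[0,F)$ of measure $\mu$,
\[
\int_A\rho\le\sum_b g(b)\min\{\mu,y_b\}=\int_0^\mu h ,
\]
with equality for $A=[0,F)$. That is, $h$ majorizes $\rho$. Since $Q$ is concave, the Hardy--Littlewood--P\'olya inequality gives $\int Q(\rho)\ge\int Q(h)$. Therefore
\[
\sigma(y)\le\int_0^F\big(\tau(q)h(q)-Q(h(q))\big)\,dq .
\]
Among the finitely many values of $h$ on $L_s$, let $h_s$ be one that maximizes the integrand. Then
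\[
\sigma(y)\le\Phi\big((h_s)_s\big):=\sum_s f(s)\big(t_B(s)h_s-Q(h_s)\big).
\]
The vector $(h_s)_s$ lies in the polytope of nonincreasing vectors with $0\le h_s\le Y(s)$. The function $\Phi$ is convex, so it suffices to bound it at the vertices of this polytope.

Fix a vertex, and consider a maximal run of sellers $s_0,\dots,s_1$ whose coordinates are equal. Their common value is $0$ or $Y(s_1)$, since otherwise it could be perturbed in both directions. In the first case let $J=[s_0,\infty)$, and in the second let $J=[s_0,t_B(s_1))$. In both cases $T\cap(J\times J)$ involves only sellers of the run. Removing it from $T$ reduces the interim probability of each of these sellers to the common value.

Removing these disjoint sets for all runs leaves a monotone set $T'$. Its interim probabilities for the sellers are the coordinates of the vertex, so the value of $\Phi$ at the vertex is $\Delta(T')$. Each removed set has nonnegative $\Delta$, and hence $\Delta(T')\le\Delta(T)$.
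\end{proof}

\end{document}
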